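# Global and Superlinear Convergence of Davidon's Optimally Conditioned Method with Safeguarded Projections on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Davidon's 1975 quasi-Newton method projects the step and the change in gradient onto a subspace of dimension at most two, and applies an optimally conditioned update to the projected vectors. Schnabel (1976) left open whether the method converges Q-superlinearly. We prove that it does when each projection must pass a curvature test and an angle test, with an arbitrary fixed positive tolerance, and the line search is a Wolfe search that tries the unit step first. On a uniformly convex $C^2$ function, the iterates converge R-superlinearly from every starting point and positive definite starting matrix. If the Hessian is also Hölder continuous at the minimizer, the convergence is Q-superlinear and the matrices and their inverses stay bounded. The results hold for Davidon's update and for its restriction to the convex class. The matrix is never reset.

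## 1. Introduction

Quasi-Newton methods for minimizing $f:R^n\to R$ keep a symmetric positive definite (s.p.d.) approximation $H$ to the inverse Hessian. After a step $s$ with gradient change $y$, most of them replace $H$ by a member of the Broyden family

$$\bar H(\phi)=H+\frac{ss^T}{\langle s,y\rangle}-\frac{Hyy^TH}{\langle y,Hy\rangle}+\phi\langle y,Hy\rangle vv^T,\qquad v=\frac{s}{\langle s,y\rangle}-\frac{Hy}{\langle y,Hy\rangle}.\tag{1.1}$$

The DFP update has $\phi=0$, the BFGS update has $\phi=1$, and the members between them form the convex class.

Davidon (1975) changed this scheme in two ways. He replaced $s$ and $y$ by projections chosen to preserve earlier secant equations, which gives finite termination on quadratics without exact line searches. He also chose $\phi$ to minimize the condition number of $H^{-1/2}\bar HH^{-1/2}$. Schnabel (1976) showed that confining $\phi$ to $[0,1]$ raises this condition number by a factor less than $32/27$. He then derived consequences of Q-superlinear convergence for the projected method, assuming an angle condition and bounded inverse matrices. The convergence itself he stated only as a hope.

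The standard theory does not apply to Davidon's method, for two reasons.

The first is the parameter. The global theorems of Powell (1976) and of Byrd, Nocedal and Yuan (1987) cover the convex class away from DFP, and DFP itself can fail with Wolfe steps on a uniformly convex function (Liu, Wang, Wen, Yuan and Zhang (2026)). Schnabel's rule can select DFP, and Davidon's can go beyond it.

The second is the projection. Proofs of superlinear convergence since Broyden, Dennis and Moré (1973) use the fact that $y=As$ for a matrix $A$ close to the Hessian. The projected vectors need not satisfy such a relation, however close the iterates are to the solution.

Schnabel (1977) studied Davidon's two ideas further, and Lukšan (1982) gave modifications that avoid the projections. Gay and Schnabel (1978) proved local Q-superlinear convergence for a different projected method, of rank one, for nonlinear equations. We know of no published proof of superlinear convergence for Davidon's projected iteration.

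This paper gives such a proof, together with global convergence, for a safeguarded form of the iteration. A projection is used only if it passes a curvature test, of the kind Schnabel expected implementations to enforce, and a test on the angle between the two vectors that define the subspace. Otherwise the unprojected vectors are used. We assume that $f$ is $C^2$ and uniformly convex on its initial level set, and that the line search is a Wolfe search that tries the unit step first. Then the iterates converge R-superlinearly. If the Hessian is Hölder continuous at the minimizer, they converge Q-superlinearly. We assume nothing about boundedness of the matrices or independence of the steps.

The proof measures the error in $H$ by the absolute logarithms of its eigenvalues relative to the inverse Hessian. Fletcher (1970) showed that convex class updates move these eigenvalues toward 1. Davidon's update can move some of them away. We show that, with exact secant data, it never increases the sum of the $m$ smallest absolute logarithms, for any $m$. A projection can increase these sums, and the main work is to show that the increases have a finite total.

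Two related ideas should be credited. Kumada, Marumo and Takeda (2026) use the sum of all the absolute logarithms as a potential for a BFGS method based on eigenvectors. The principle that each iteration improves either the residual or the matrix appears in Dunagan and Harvey (2007) and Vladu (2023).

Section 2 reviews the updates and states the algorithm. Section 3 studies a single update. Section 4 proves the convergence results, Theorems 4.3 and 4.6. Section 5 discusses their consequences and limits.

## 2. Davidon's Method

### 2.1 The updates

Let $H$ be s.p.d. and $\langle s,y\rangle>0$. We write

$$a=\langle y,Hy\rangle,\quad b=\langle s,y\rangle,\quad c=\langle s,H^{-1}s\rangle,\quad r=s-Hy,$$

$$\rho=\sqrt{\langle r,H^{-1}r\rangle/b},\qquad \bar\rho=\min\{\rho,1\},\qquad h=\frac{a+c}{2b}=1+\frac{\rho^2}{2}.$$

Thus $\rho$ is the relative residual of the secant equation. The matrix (1.1) is s.p.d. exactly when

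$$D=\frac{\det\bar H(\phi)}{\det H}=\frac ba\Big(1+\phi\,\frac{ac-b^2}{b^2}\Big)$$

is positive. If $ac=b^2$, then $v=0$ and all members of (1.1) coincide. Otherwise $ac>b^2$, and $D$ determines the member. We need the following ones.

| update | $\phi$ | $D$ |
|---|---|---|
| DFP | $0$ | $b/a$ |
| BFGS | $1$ | $c/b$ |
| Hoshino (1972) | $b/(a+b)$ | $(b+c)/(a+b)$ |
| symmetric rank one (SR1) | $\phi_S=b/(b-a)$ | $(b-c)/(a-b)$ |
| Davidon's rank two | $\phi_*=b(c-b)/(ac-b^2)$ | $c/a$ |

The SR1 update equals $H+rr^T/\langle r,y\rangle$.

Davidon's *optimally conditioned* (OC) update uses $\phi_*$ if $b(a+c)\le 2ac$, and $\phi_S$ otherwise. The two agree in the case of equality. The quantity that decides between them is

$$b(a+c)-2ac=b^2\rho^2-2(ac-b^2)=2(c-b)(b-a)-b^2\rho^2.\tag{2.1}$$

Schnabel's restricted update (OCX) is the best conditioned member of the convex class. Following him, we distinguish three cases.

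- **Case 1:** $b\le a$ and $b\le c$. Both updates use $\phi_*\in[0,1]$.
- **Case 2:** $a>b>c$. OCX uses $\phi=0$, and OC uses $\phi=\max\{\phi_*,\phi_S\}<0$.
- **Case 3:** $a<b<c$. OCX uses $\phi=1$, and OC uses $\phi=\min\{\phi_*,\phi_S\}>1$.

Hence OCX always has $D=\max\{b,c\}/\max\{a,b\}$. In Case 2, OC has

$$\frac b{2a-b}\le D=\max\Big\{\frac ca,\frac{b-c}{a-b}\Big\}\le\frac ba .\tag{2.2}$$

We write $U(H,s,y)$ for either OC or OCX.

Three standard symmetries will be used. The update is unchanged when $s$ and $y$ are multiplied by a common nonzero scalar. It commutes with changes of variables $(H,s,y)\mapsto(ZHZ^T,Zs,Z^{-T}y)$. Finally, $\bar H(\phi)^{-1}$ belongs to the Broyden family of $(H^{-1},y,s)$, so the values of $D$ above give

$$U(H,s,y)^{-1}=U(H^{-1},y,s).$$

This duality interchanges Cases 2 and 3.

### 2.2 The algorithm

Let $V$ be a subspace containing $r$, and let $P$ be the projection onto $V$ that is orthogonal in the inner product $\langle\cdot,H^{-1}\cdot\rangle$. The projected vectors are

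$$\hat s=Ps,\qquad \hat y=H^{-1}PHy.$$

Let $\hat a,\hat b,\hat c$ be formed from them. Then $\hat s-H\hat y=r$, and the vector $z=s-\hat s=H(y-\hat y)$ satisfies

$$\langle z,\hat y\rangle=0,\qquad a-\hat a=b-\hat b=c-\hat c=\langle z,H^{-1}z\rangle .\tag{2.3}$$

If $\hat b>0$, then $\hat H=U(H,\hat s,\hat y)$ is s.p.d., the range of $\hat H-H$ lies in $V$, and $\hat Hy=s$.

**Algorithm 2.1** Fix $0<\beta_1<\frac12$, $\beta_1<\beta_2<1$ and $0<\tau<1$. Choose $x_0$ and an s.p.d. matrix $H_0$, and set $u_0=0$. While $g_k=\nabla f(x_k)\ne0$, do the following.

1. Set $s_k=-\lambda_kH_kg_k$ and $x_{k+1}=x_k+s_k$, where $\lambda_k>0$ satisfies
$$f(x_{k+1})\le f(x_k)+\beta_1\langle g_k,s_k\rangle,\qquad \langle g_{k+1},s_k\rangle\ge\beta_2\langle g_k,s_k\rangle .\tag{2.4}$$
Take $\lambda_k=1$ whenever this value satisfies (2.4). Set $y_k=g_{k+1}-g_k$ and $r_k=s_k-H_ky_k$.

2. Choose $V_k$ by any permitted rule below. Rules (I) and (II) require $u_k\neq0$ and $r_k\ne0$. In them, $\omega_k$ is the angle between the lines spanned by $u_k$ and $r_k$, in the inner product $\langle\cdot,H_k^{-1}\cdot\rangle$.

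   - (II) $V_k=\operatorname{span}\{u_k,r_k\}$ is permitted if $\hat b_k\ge\tau b_k$ and $\sin\omega_k\ge\tau$.
   - (I) $V_k=\operatorname{span}\{r_k\}$ is permitted if $\hat b_k\ge\tau b_k$ and $\tan^2\omega_k\le\hat b_k/c_k$.
   - (0) $V_k=\operatorname{span}\{s_k,r_k\}$ is always permitted.

3. Set $H_{k+1}=U(H_k,\hat s_k,\hat y_k)$. Let $u_{k+1}$ span $\{u\in V_k:\langle u,y_k\rangle=0\}$, with $u_{k+1}=0$ if this space is trivial.

Davidon's subspace is $\operatorname{span}\{u_k,r_k\}$. Rule (II) gives it when the two vectors are safely independent, and rule (I) gives it when they are dependent. Rule (0) gives $\hat s_k=s_k$ and $\hat y_k=y_k$. The intended use is to take rule (0) only when the others are not permitted, but the results hold for every sequence of permitted choices.

Schnabel's conditions (3.17) and (3.18) read $\hat b\ge\tau\|\hat s\|\|y\|$ and $\hat b\ge\tau\|s\|\|\hat y\|$ in our notation. Multiplying them gives $\hat b\ge\tau^2b$, so together they imply our curvature test with tolerance $\tau^2$.

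All norms are $l_2$ norms, and $\preceq$ is the semidefinite order.

## 3. The Effect of One Update

For s.p.d. matrices $H$ and $X$, let $\sigma_1\ge\dots\ge\sigma_n$ be the numbers $|\log\mu|$, where $\mu$ runs over the eigenvalues of $X^{-1}H$. Define

$$T_j(H,X)=\sigma_j+\dots+\sigma_n,\qquad \delta(H,X)=T_1(H,X).$$

These quantities are symmetric in $H$ and $X$ and invariant under changes of variables. The first lemma is standard. It shows in particular that $\delta$ is a metric.

**Lemma 3.1** Let $H,H',X$ be s.p.d., and let $\mu_i$ and $\mu_i'$ be the ordered eigenvalues of $X^{-1}H$ and $X^{-1}H'$. Then for all $j$,

$$|T_j(H,X)-T_j(H',X)|\le\sum_i|\log\mu_i-\log\mu_i'|\le\delta(H,H').$$

**Proof** The first inequality holds because $T_j$ is the least sum of $n-j+1$ of the numbers $|\log\mu_i|$.

For the second, choose variables in which $H$ and $H'$ are diagonal, and let $G$ be their entrywise maximum. The ordered eigenvalues of $X^{-1}G$ dominate both $\mu_i$ and $\mu_i'$. So the middle sum is at most $\log(\det G/\det H)+\log(\det G/\det H')=\delta(H,H')$. ∎

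### 3.1 Updates without projection

In this subsection $X$ is s.p.d., $Xy=s\neq0$, and $\bar H=U(H,s,y)$. We may take $X=I$ and $s=y=e_1$, so that $b=1$. Then

$$H=\begin{pmatrix}a&w^T\\ w&M\end{pmatrix},\qquad \bar H(\phi)=\begin{pmatrix}1&0\\0&N(\phi)\end{pmatrix},\qquad N(\phi)=M-\frac{1-\phi}{a}ww^T .\tag{3.1}$$

If $ac=1$, then $w=0$ and the update replaces the eigenvalue $a$ by 1. The next two lemmas are immediate in that case, so their proofs assume $ac>1$. By duality they need only treat Cases 1 and 2.

**Lemma 3.2** $\ \delta(\bar H,X)\le\delta(H,X)-\frac12\log h$.

**Proof** Let $\ell(H)=\sum\max\{\log\mu_i,0\}$. This is the maximum, over all subspaces $W$, of the logarithm of the determinant of the compression of $H$ to $W$. Since $\delta(H,I)=2\ell(H)-\log\det H$, the decrease in $\delta$ produced by $\bar H(\phi)$ is

$$\Delta(\phi)=2\big[\ell(H)-\ell(N(\phi))\big]+\log D .$$

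Clearly $\ell(N(1))\le\ell(H)$. The matrix $N(0)$ is a Schur complement, so subspaces containing $e_1$ give $\ell(H)\ge\log a+\ell(N(0))$. Also $N(\phi)\preceq N(0)$ for $\phi\le0$. Hence

$$\Delta(1)\ge\log c,\qquad \Delta(0)\ge\log a,\qquad \Delta(\phi)\ge\log(a^2D)\quad(\phi\le0).$$

In Case 2 we have $a\ge h$, which settles OCX. For OC, if $a+c\le2ac$, then $a^2D=ac\ge h$. Otherwise $c<a/(2a-1)$, and (2.2) gives

$$a^2D\ge\frac{a^2}{2a-1}=\frac12\Big(a+\frac a{2a-1}\Big)\ge h .$$

For Case 1, note that the determinant of each compression of $N(\phi)$ is an affine function of $D$ that is positive for all $D>0$. Its logarithm is therefore convex in $\log D$, and so $\Delta$ is concave in $\log D$. Interpolating at $\log D=\log c-\log a$ between the values $-\log a$ and $\log c$ gives

$$\Delta(\phi_*)\ge\frac{\log^2a+\log^2c}{\log a+\log c}\ge\tfrac12\log\max\{a,c\}\ge\tfrac12\log h .\qquad∎$$

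The next lemma shows that the error does not increase even when each of its terms is truncated at an arbitrary level.

**Lemma 3.3** For $\epsilon>0$ let $S_\epsilon(H)=\sum_i\min\{\sigma_i,\epsilon\}$. Then $S_\epsilon(\bar H)\le S_\epsilon(H)$.

**Proof** If $0\le\phi\le1$, then $N(0)\preceq N(\phi)\preceq M$. Here $M$ is a compression of $H$, and $N(0)^{-1}$ is a compression of $H^{-1}$. By interlacing, the $i$th largest eigenvalue of $N(\phi)$ is at most that of $H$, and the $i$th smallest is at least that of $H$. This is Fletcher's (1970) monotonicity property, and it gives the claim.

There remains OC in Case 2. Put $\theta=-a\phi/(1-\phi)$. For $\phi_*$ this equals $a(1-c)/(c(a-1))$, and for $\phi_S$ it equals 1. In both cases, by (2.2),

$$0<\theta\le1,\qquad 1/D\le a+\theta(a-1).\tag{3.2}$$

By continuity we may assume $\det(H-\theta I)\ne0$. Indeed, for each formula for $\theta$ this determinant is a rational function of $H$ that is not identically zero. (For the first formula, take $c=1<a$.)

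Write $N=N(\phi)=M-ww^T/(a-\theta)$, and put

$$H'=\begin{pmatrix}\theta&0\\0&N\end{pmatrix}=H-\frac{(H-\theta I)e_1e_1^T(H-\theta I)}{a-\theta}.$$

The eigenvalues of $H$ and $H'$ interlace: $\mu_1\ge\mu_1'\ge\mu_2\ge\dots\ge\mu_n'>0$. Let $\Xi$ be the union of the intervals $[\mu_i',\mu_i]$. For subsets of $(0,\infty)$, let $|\cdot|$ denote length in the measure $d\mu/\mu$.

With $\alpha=e^{-\epsilon}$, passing from $H$ to $H'$ and then to $\bar H$ gives

$$S_\epsilon(H)-S_\epsilon(\bar H)=|\Xi\cap[1,1/\alpha]|-|\Xi\cap[\alpha,1]|+\min\{\log(1/\theta),\epsilon\}.\tag{3.3}$$

This is nonnegative if $\alpha\ge\theta$. So let $\alpha<\theta$, and define $\xi_1,\xi_2,\xi_3$ by

$$|\Xi\cap[\alpha,\theta]|=\log\xi_1,\qquad|\Xi\cap[\theta,1/\alpha]|=\log(\xi_2/\theta),\qquad|\Xi\cap[1/\alpha,\infty)|=\log\xi_3 .$$

Then $\log\xi_2=|\Xi\cap[1,1/\alpha]|-|[\theta,1]\setminus\Xi|$. The right side of (3.3) is the sum of these two lengths minus $\log\xi_1$. It therefore suffices to prove

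$$\xi_1\le\max\{\xi_2,1/\xi_2\}.\tag{3.4}$$

We use two determinant identities. The first is $|\Xi|=\log(\det H/\det H')=-\log(\theta D)$. It gives $\xi_1\xi_2\xi_3\le1/D$, so by (3.2),

$$\xi_1\xi_2\xi_3-\theta^2\le(1+\theta)(a-\theta).$$

The second is $\det(H-\theta I)=(a-\theta)\det(N-\theta I)$. If $m$ is the index with $\mu_m'=\theta$, it reads

$$a-\theta=(\mu_m-\theta)\prod_{i\ne m}\exp\int_{\mu_i'}^{\mu_i}\frac{\mu}{\mu-\theta}\,\frac{d\mu}{\mu}.$$

The function $\mu/(\mu-\theta)$ decreases on each side of $\theta$ and is negative below $\theta$. Discard the part of $\Xi$ below $\alpha$, and replace each of the other three parts by an interval of equal length at the left end of its range. These operations cannot decrease the right side. Combining the resulting bound on $a-\theta$ with the previous inequality, we get

$$\xi_1\xi_2\xi_3-\theta^2\le(1+\theta)\,(\xi_2-\theta)\,\frac{\theta-\alpha\xi_1}{\theta-\alpha}\cdot\frac{\xi_3-\alpha\theta}{1-\alpha\theta}.\tag{3.5}$$

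Suppose that (3.4) fails. Both sides of (3.5) are affine in $\xi_3$, and $\xi_3\ge1$. We show that the left side is strictly larger at $\xi_3=1$ and has at least as large a slope, which contradicts (3.5).

At $\xi_3=1$ the right side is at most $(1+\theta)(\xi_2-\theta)$. The left side exceeds $\max\{\xi_2^2,1\}-\theta^2$, which is at least that number.

For the slopes, note that $1-\theta/\xi_2\le1-\theta/\xi_1$. So it suffices to show

$$(1+\theta)(\xi_1-\theta)(\theta-\alpha\xi_1)\le\xi_1^2(\theta-\alpha)(1-\alpha\theta).$$

Put $p=\xi_1-1\ge0$ and $q=1-\alpha\xi_1/\theta$. After division by $\theta$, the right side minus the left side is

$$(p+q)(p+1-\theta^2+\theta^2q)-(1+\theta)(p+1-\theta)q=(p-\theta q)^2+(1-\theta^2)p\ge0 .\qquad∎$$

Since $T_j(H,X)=\sup_{\epsilon>0}\,[S_\epsilon(H)-(j-1)\epsilon]$, the two lemmas give the following theorem.

**Theorem 3.4** Let $H$ and $X$ be s.p.d., let $Xy=s\ne0$, and let $\bar H$ be the OC or OCX update of $H$. Then

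$$T_j(\bar H,X)\le T_j(H,X)\quad(1\le j\le n),\qquad \delta(\bar H,X)\le\delta(H,X)-\tfrac12\log h .$$

### 3.2 Updates with projection

In this subsection $V$ is any subspace containing $r$ for which $\hat b\ge\tau b$. We write $\hat H=U(H,\hat s,\hat y)$ and $\bar H=U(H,s,y)$. The quantities $\rho$ and $h$ refer to the unprojected vectors, and $C$ denotes constants depending only on $n$ and $\tau$.

We first write the update in a known form, the one used in equation (3.16) of Schnabel (1976), and bound the vector that appears in it.

**Lemma 3.5** Let $H=I$ and $b=1$. There is a vector $d$ with $\langle d,y\rangle=1$ such that $Q=I-yd^T$ satisfies

$$\hat H-X=Q^T(I-X)Q\quad\text{for every symmetric }X\text{ with }Xy=s,\tag{3.6}$$

$$\|Q\|\le Ch,\qquad\|\hat H-I\|\le C\rho h^{3/2},\qquad\|Q^Tr\|^2\le Ch\,\langle r,Q^Tr\rangle .\tag{3.7}$$

**Proof** Let $\phi$, $\phi_*$, $\phi_S$ and $v$ refer to the pair $(\hat s,\hat y)$, and take $\phi=1$ if $v=0$.

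The affine function $\phi+(1-\phi)\hat b/\hat a$ is positive on $[0,1]$ and vanishes at $\phi_S$. Our $\phi$ lies in $[0,1]$, or between that interval and $\phi_S$. So the value of the function can be written as $t^2$, with $t\ge0$ and $t^2\le\max\{1,\hat b/\hat a\}$. Put

$$d=\frac{\hat s}{\hat b}-\frac{1-\phi}{1+t}\,v .$$

Since $d$ and $r$ lie in $V$, we have $\langle d,y\rangle=1$ and $\langle r,y\rangle=\hat b-\hat a$. Substituting $r=(\hat b-\hat a)\hat s/\hat b+\hat av$ gives

$$\hat H=I+rd^T+dr^T-\langle r,y\rangle dd^T,\qquad Q^Tr=t\hat av .\tag{3.8}$$

The first identity gives (3.6), because $(I-X)y=-r$.

Next, $\|v\|^2=(\hat a\hat c-\hat b^2)/(\hat a\hat b^2)\le\hat c/\hat b^2$ and $\langle r,v\rangle=\hat b\|v\|^2$. Hence

$$\|Q^Tr\|^2=(t\hat a/\hat b)\,\langle r,Q^Tr\rangle,\qquad t\hat a/\hat b\le 2h/\tau .$$

This is the last inequality of (3.7).

Outside the convex class we have

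$$\phi^2\le\phi_*\phi_S\le\frac{\hat b^2}{\hat a\hat c-\hat b^2}\quad\text{in Case 2},\qquad(\phi-1)^2\le(\phi_*-1)(\phi_S-1)=\frac{\hat a\hat c}{\hat a\hat c-\hat b^2}\quad\text{in Case 3}.$$

So in all cases $|1-\phi|\,\|v\|\le2\sqrt{\hat c}/\hat b$, and $\|d\|\le3\sqrt c/\tau$. The other two bounds follow from (3.8), since $\|r\|=\rho$ and $a,c\le2h$. ∎

The next lemma shows that projecting changes the updated matrix by a bounded amount, however poor $H$ is. This depends on the choice of $\phi$: Section 5 shows that it fails for BFGS.

**Lemma 3.6** We have $(Ch)^{-1}H\preceq\hat H\preceq Ch\,H$ and $\delta(\hat H,\bar H)\le C\bar\rho$.

**Proof** Take $H=I$ and define

$$G=\Big(I+\frac{yy^T}b\Big)^{-1}+\frac{ss^T}b=\bar H(0)+\frac{b\,yy^T}{a(a+b)},\qquad\det G=\frac{2b+c}{a+b}.$$

Let $H^\#=\bar H(0)+\frac{ab}{a+b}vv^T$ be Hoshino's update. From $vv^T\preceq2ss^T/b^2+2yy^T/a^2$ and $ss^T/b\preceq\bar H(0)$ we get $H^\#\preceq3G$. Also $\det H^\#\ge\frac12\det G$. Thus $\delta(H^\#,G)\le C$.

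The matrices $\bar H$ and $H^\#$ differ by rank at most one. By Section 2.1 their determinants differ by a factor of at most 4. So $\delta(\bar H,H^\#)\le\log 4$, and $\delta(\bar H,G)\le C$. In the same way $\delta(\hat H,\hat G)\le C$, where $\hat G$ is formed from $\hat s$ and $\hat y$. The first assertion now follows from

$$(1+\hat a/\hat b)^{-1}I\preceq\hat G\preceq(1+\hat c/\hat b)I .$$

To compare $G$ with $\hat G$, we use an elementary fact. If $F$ is s.p.d. and $(w-\hat w)(w-\hat w)^T\preceq bF$, then each of $F+ww^T/b$ and $F+\hat w\hat w^T/\hat b$ is at most $3/\tau$ times the other. By (2.3), this applies with $F=I$ and $(w,\hat w)=(y,\hat y)$. It also applies with $F=(I+\hat y\hat y^T/\hat b)^{-1}$ and $(w,\hat w)=(s,\hat s)$, because $\langle z,F^{-1}z\rangle=\|z\|^2\le b$.

Hence $\delta(G,\hat G)\le C$, and so $\delta(\hat H,\bar H)\le C$. If $\rho\le1$, both updates have bounded inverses and are within $C\rho$ of $I$ by (3.7). In that case $\delta(\hat H,\bar H)\le C\rho$. ∎

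**Corollary 3.7** If $X$ is s.p.d. and $Xy=s$, then for all $j$,

$$T_j(\hat H,X)\le T_j(H,X)+C\bar\rho,\qquad\delta(\hat H,X)\le\delta(H,X)-\tfrac12\log h+C\bar\rho,\tag{3.9}$$

$$T_j(\hat H,X)\le Ch^3\,T_j(H,X).\tag{3.10}$$

**Proof** Theorem 3.4 and Lemmas 3.1 and 3.6 give (3.9).

For (3.10), take $H=I$. The singular values of $I-X$ are the numbers $|1-1/\mu|$. The corresponding numbers for $\hat H$ are the singular values of $\hat H^{-1/2}(\hat H-X)\hat H^{-1/2}$. By (3.6), (3.7) and Lemma 3.6, the latter are, in order, at most $C'h^3$ times the former, for a constant $C'\ge1$.

Now $|1-1/\mu|$ and $|\log\mu|$ are within a factor 2 of each other whenever either is at most $\frac12$. This proves (3.10) if $T_j(H,X)\le1/(4C'h^3)$. Otherwise (3.10) follows from (3.9). ∎

## 4. Convergence of the Method

We use the following assumptions.

**(A)** $f\in C^2(R^n)$, the level set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex and compact, and $\nabla^2f$ is positive definite on $\Omega$.

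**(B)** The minimizer $x^*$ satisfies $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(\|x-x^*\|^\nu)$ as $x\to x^*$, for some $\nu>0$.

Throughout this section (A) holds. If Algorithm 2.1 stops, it stops at $x^*$, so in the proofs we suppose that it does not. Constants may now depend on the problem and the run, but not on $k$. Put

$$A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad X_k=A_k^{-1},\qquad\eta_k=\max_{k-n\le i\le k}\|A_i-A_k\|,\qquad\gamma_k=\langle g_k,H_kg_k\rangle^{1/2}.$$

Then $X_ky_k=s_k$. From the definition of $s_k$,

$$\lambda_kH_kg_{k+1}=(\lambda_k-1)H_ky_k-r_k.\tag{4.1}$$

### 4.1 Global convergence

**Lemma 4.1** We have $\eta_k\to0$ and $\lambda_k\le Cc_k/b_k$. There is $\rho_0>0$ such that, for all large $k$, $\rho_k\le\rho_0$ implies $\lambda_k=1$. Moreover, for all large $k$,

$$\gamma_{k+1}\le C\bar\rho_kh_k^{3/2}\gamma_k.\tag{4.2}$$

**Proof** Let $m_1I\preceq\nabla^2f\preceq m_2I$ on $\Omega$, with $m_1>0$. We drop the index $k$.

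We have $c=\lambda^2\gamma^2$ and $-\langle g,s\rangle=c/\lambda$. The first condition in (2.4) gives $m_1\|s\|^2/2\le c/\lambda$, and the second gives $b\ge(1-\beta_2)c/\lambda$. Since $b\le m_2\|s\|^2$,

$$(1-\beta_2)\,c/b\le\lambda\le(2m_2/m_1)\,c/b .$$

Also $f$ decreases by at least $\beta_1m_1\|s\|^2/2$. So $s_k\to0$, and $\eta_k\to0$ by uniform continuity of $\nabla^2f$.

From $|c-b|\le\rho\sqrt{bc}$ we see that $c/b\to1$ as $\rho\to0$. Along the iterations with $\rho\le1$, $\lambda$ is bounded away from zero, so the trial step $p=s/\lambda$ tends to zero. For these iterations,

$$f(x+p)-f(x)=-\gamma^2\Big(1-\frac b{2c}+o(1)\Big),\qquad\langle\nabla f(x+p),p\rangle=-\gamma^2\Big(1-\frac bc+o(1)\Big).$$

Since $\beta_1<\frac12$ and $\beta_2>0$, the unit step is accepted if $\rho$ is small enough and $k$ is large.

Finally consider the ratio $\langle g_{k+1},Hg_{k+1}\rangle^{1/2}/\gamma$. It is always at most $1+\lambda\sqrt{a/c}\le Ch$. When $\lambda=1$, it equals $\rho\sqrt{b/c}$ by (4.1). These facts and $H_{k+1}\preceq Ch\,H$ give (4.2). ∎

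On a quadratic, Davidon's projected pair is a linear combination of actual secant pairs. The next lemma shows that this remains nearly true while the recent residuals are neither very small nor very large. The term $C\bar\rho$ in (3.9) can then be replaced by a much smaller one. The estimate does not depend on the condition number of $H_k$, which we cannot yet bound.

**Lemma 4.2** There is a constant $N$ with the following property. Let $0<\epsilon\le\frac12$, $k\ge n$ and $\eta_k\le\epsilon^{2N}$, and suppose that $\epsilon\le\rho_i\le1/\epsilon$ for $k-n\le i\le k$. Then for all $j$,

$$T_j(H_{k+1},X_k)\le T_j(H_k,X_k)+\epsilon^{-N}\eta_k,$$

$$\delta(H_{k+1},X_k)\le\delta(H_k,X_k)-\tfrac14\log h_k+\epsilon^{-N}\eta_k .$$

**Proof** If iteration $k$ uses rule (0), apply Theorem 3.4. Otherwise let $l$ be the last index in $(k-n,k)$ at which rule (0) is used, or $l=k-n$ if there is none.

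Call a quantity *moderate* if it is bounded by a fixed power of $1/\epsilon$. Write $\approx$ for equality up to a moderate multiple of $\eta_k$. For large enough $N$, such errors are negligible beside the reciprocal of each moderate quantity that occurs below.

Scale each pair $(s_i,y_i)$, $k-n\le i\le k$, so that $b_i=1$. The scaled vectors are bounded, so

$$\langle s_i,y_j\rangle-\langle s_j,y_i\rangle=\langle s_i,(A_j-A_i)s_j\rangle\approx0.\tag{4.3}$$

Now change variables so that $H_k=I$, which preserves (4.3), and scale the nonzero $u_j$ to unit length. By Lemma 3.6, $H_i$ and $H_i^{-1}$ are moderate for $k-n\le i\le k+1$. Hence $s_i$, $y_i$, $P_i$ and $1/\|r_i\|$ are moderate for $k-n\le i\le k$.

*Step 1: earlier secant equations nearly persist.* We claim that for $l\le i<j\le k$,

$$H_jy_i\approx s_i,\qquad\langle w,y_i\rangle\approx0\ \text{ for every unit vector }w\in V_j .\tag{4.4}$$

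The relations $H_jy_i\approx s_i$ and $\langle u_j,y_i\rangle\approx0$ hold exactly for $j=i+1$. Suppose they hold for some $j\le k$. Then (4.3) gives

$$\langle r_j,y_i\rangle=\langle s_j,y_i\rangle-\langle y_j,H_jy_i\rangle\approx0.$$

Under rule (I), or under rule (II) by its angle test, every unit vector of $V_j$ is a moderate combination of $u_j$ and $r_j$. This gives (4.4) for $j$. The vector $u_{j+1}$ and the range of the symmetric matrix $H_{j+1}-H_j$ lie in $V_j$, so the two relations hold for $j+1$. This proves the claim.

It follows from (4.4) that

$$P_js_i\approx P_jH_jy_i\approx0\qquad(l\le i<j\le k).\tag{4.5}$$

It also follows that the matrix with entries $\langle\hat s_j,y_i\rangle$, $l\le i,j\le k$, is nearly triangular. Its entries are moderate and its diagonal entries are $\hat b_j\ge\tau$, so it is nonsingular. Thus $k-l+1\le n$, which shows that iteration $l$ uses rule (0).

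*Step 2: each step lies nearly in the span of $u_j$ and the earlier steps.* We claim that for $l<j\le k$ there are moderate coefficients with

$$s_j\approx\sum_{i=l}^{j-1}\alpha_{ji}s_i+\zeta_ju_j .\tag{4.6}$$

For $l\le j<k$, every moderate $w\in V_j$ equals $(\langle w,y_j\rangle/\hat b_j)\hat s_j$ plus a moderate multiple of $u_{j+1}$. Also, by (4.1), the moderate vector $H_jH_{j+1}^{-1}s_{j+1}$ has the form $\alpha s_j+\alpha'r_j$. Multiplying it by $H_{j+1}H_j^{-1}$ changes it by an element of $V_j$, so

$$s_{j+1}-\alpha s_j\in V_j .$$

For $j=l$ we have $s_l=\hat s_l\in V_l$. So $s_{l+1}\in V_l$, and (4.6) holds for $l+1$.

Suppose (4.6) holds for some $j$ with $l<j<k$. Iteration $j$ uses rule (II), because $u_{j+1}\ne0$. By (4.5) and (4.6),

$$\hat s_j\approx\zeta_ju_j\approx s_j-\sum_i\alpha_{ji}s_i .$$

In the inner product $\langle\cdot,H_j^{-1}\cdot\rangle$, the vector $\hat s_j$ has length at least $\tau/\sqrt{a_j}$. Since $\sin\omega_j\ge\tau$, the component of $s_j$ along the direction in $V_j$ orthogonal to $r_j$ has a moderate reciprocal. Taking this component of $\alpha s_j+\alpha'r_j$ shows that $\alpha$ is moderate. Hence $s_{j+1}$ is a moderate combination of $s_j$, $\hat s_j$ and $u_{j+1}$. This proves (4.6) for $j+1$.

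*Step 3: comparison with an exact secant update.* Put

$$s'=s_k-\sum_i\alpha_{ki}s_i,\qquad y'=y_k-\sum_i\alpha_{ki}y_i .$$

Then $s'\approx\zeta_ku_k$, $\ s'-y'\approx r_k$, and $P_ks'\approx\hat s_k$. We construct a pair $(s^\circ,y^\circ)\approx(s',y')$ with

$$s^\circ-y^\circ=r_k,\qquad \tau\le\langle s^\circ,y^\circ\rangle\le2,\qquad H_{k+1}=U(I,s^\circ,y^\circ).$$

Under rule (II), take $(s^\circ,y^\circ)=(\hat s_k,\hat y_k)$.

Under rule (I), let $s^\circ$ be the multiple of $u_k$ with $P_ks^\circ=\hat s_k$, and let $y^\circ=s^\circ-r_k$. The angle test makes $1/\cos\omega_k$ moderate, so $s^\circ\approx s'$. It also gives

$$b^\circ=\langle s^\circ,y^\circ\rangle=\hat b_k+\hat c_k\tan^2\omega_k\le2\hat b_k .$$

For this pair, the last expression in (2.1) equals $\|r_k\|^2(2\hat b_k-b^\circ)\ge0$. So its OC update is the SR1 update $I+r_kr_k^T/\langle r_k,y_k\rangle$, which is $H_{k+1}$.

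Along the segment from $(s^\circ,y^\circ)$ to $(s',y')$, the update is continuous and piecewise rational. By (2.1), $ac-b^2$ has a moderate reciprocal where $\phi_*$ is used, and $b-a$ has one where $\phi_S$ is used. So the derivative is moderate, and

$$\delta\big(H_{k+1},U(I,s',y')\big)\approx0.$$

The value of $h$ for $(s',y')$ is $\approx$ its value for $(s^\circ,y^\circ)$, which is at least $1+\rho_k^2/4\ge h_k^{1/2}$.

Return to the original variables. There $s'$ and $y'$ are moderate, $y'\approx A_ks'$, and $\langle s',y'\rangle\ge\tau/2$. So $1/\|s'\|$ is moderate, and there is a symmetric $A'\approx A_k$ with $A's'=y'$. Apply Theorem 3.4 to $(s',y')$ and $X=(A')^{-1}$. Lemma 3.1, used in both arguments of $T_j$, completes the proof. ∎

**Theorem 4.3** Under assumption (A), Algorithm 2.1 either stops at $x^*$ or satisfies $\|x_k-x^*\|^{1/k}\to0$.

**Proof** Let $\delta_k=\delta(H_k,X_k)$. Since $\delta(X_k,X_{k+1})\to0$, (3.9) gives

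$$\delta_{k+1}\le\delta_k-\tfrac14\log h_k+C_1+o(1).\tag{4.7}$$

For fixed $\epsilon$ and large $k$, Lemma 4.2 allows $C_1$ to be omitted unless one of $\rho_{k-n},\dots,\rho_k$ lies outside $[\epsilon,1/\epsilon]$.

For $L>6$ put $\Phi_k=\log\gamma_k+L\delta_k$. By (4.2) and (4.7),

$$\Phi_{k+1}-\Phi_k\le q(\rho_k)+LC_1+o(1),\qquad q(\rho)=\log(C\bar\rho)-\frac{L-6}4\log\Big(1+\frac{\rho^2}2\Big),$$

and $LC_1$ may be omitted in the same circumstances.

Let $B>0$. Choose $L$ so large that $q\le-B-1$ on $(0,\infty)$. Since $q\to-\infty$ at both ends of this interval, we can then choose $\epsilon\le\frac12$ so that

$$q\le-B-1-(n+1)LC_1\quad\text{outside }[\epsilon,1/\epsilon].$$

Each $\rho_k$ outside $[\epsilon,1/\epsilon]$ accounts for at most $n+1$ of the terms $LC_1$. Summing, we get $\Phi_k\le-Bk+O(1)$.

Finally, $\log\|g_k\|\le\log\gamma_k+\delta_k/2+O(1)\le\Phi_k+O(1)$, and $\|x_k-x^*\|\le\|g_k\|/m_1$. As $B$ is arbitrary, the theorem follows. ∎

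### 4.2 Q-superlinear convergence

We now assume (B) as well, and put $X_*=\nabla^2f(x^*)^{-1}$.

By (4.7), $\delta_k=O(k)$. So $\|H_k\|$, $\|H_k^{-1}\|$ and $h_k$ grow at most exponentially. Fix $L\ge1$ such that $\epsilon_k=e^{-Lk}$ satisfies $\rho_k\le1/\epsilon_k$ for large $k$. By (B) and Theorem 4.3, $\eta_k$ and $\|X_k-X_*\|$ decay faster than every exponential.

Call $k$ *exceptional* if $\rho_k<\epsilon_k$. Let $\chi_k=1$ if one of $k-n,\dots,k$ is exceptional, and $\chi_k=0$ otherwise. Write $\sigma_j^k$ for the numbers $\sigma_j$ of the pair $(H_k,X_*)$, and put

$$t_j^k=T_j(H_k,X_*)+\sum_{i\ge k}\epsilon_i,\qquad\text{so that}\qquad\sigma_j^k\le t_j^k\le n\sigma_j^k+2\epsilon_k .\tag{4.8}$$

Apply Corollary 3.7, and also Lemma 4.2 with $\epsilon=\epsilon_k$ when $\chi_k=0$. The errors caused by $\eta_k$ and by replacing $X_k$ with $X_*$ are eventually less than $\epsilon_k$. So for some $C_0\ge2$ and all large $k$,

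$$t_j^{k+1}\le t_j^k+C_0\bar\rho_k\chi_k,\qquad t_j^{k+1}\le C_0h_k^3\,t_j^k,\tag{4.9}$$

$$t_1^{k+1}\le t_1^k-\tfrac14\log h_k+C_0\bar\rho_k\chi_k.\tag{4.10}$$

Thus the error can grow only just after a very small residual. Such residuals may occur infinitely often. We show that the residual cannot become very small again unless some $\sigma_j$ drops substantially, and that this drop pays for the growth.

**Lemma 4.4** For each $\Lambda\ge1$ there is $\Gamma\ge2$ such that the following holds for all large $k$. Suppose that $\epsilon_k\le\epsilon\le1/\Gamma$, that $\epsilon\le\rho_k\le\Lambda$, and that for some $j\in\{0,\dots,n\}$,

$$\sigma_i^{k+1}\ge\max\{\Gamma\epsilon,\ \sigma_i^k/\Lambda\}\quad(i\le j),\qquad\sigma_i^k\le\epsilon/\Gamma\quad(i>j).$$

Then $\rho_{k+1}\ge\epsilon$.

**Proof** In this proof, constants depend on $\Lambda$ but not on $\Gamma$ or $\epsilon$. Choose variables with $H_k=I$, and scale the two pairs so that $b_k=b_{k+1}=1$. Write $y$, $r$, $\rho$ for $y_k$, $r_k$, $\rho_k$. Then $y$, $H_{k+1}$, $H_{k+1}^{-1}$ and the matrix $Q$ of Lemma 3.5 are bounded. The change of variables is at most exponentially large, so for large $k$ both $X_k$ and $X_{k+1}$ are within $\epsilon/\Gamma$ of $X_*$.

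The eigenvalues of $I-X_*$ are $1-1/\mu$, where $\mu$ runs over the eigenvalues of $X_*^{-1}H_k$, and

$$|1-1/\mu|=(1-e^{-|\log\mu|})\max\{1,1/\mu\}.\tag{4.11}$$

Form $E$ from $I-X_*$ by setting to zero the eigenvalues that belong to $\sigma_i^k$, $i>j$. Put $F=Q^TEQ$. By (3.6),

$$H_{k+1}-X_*=F+O(\epsilon/\Gamma),\qquad r=-Ey+O(\epsilon/\Gamma).\tag{4.12}$$

Since $\|r\|=\rho\ge\epsilon$, for large $\Gamma$ we have $Ey\ne0$, and so $j\ge1$. The unit vector $w=-Ey/\|Ey\|$ lies in the range $\mathcal R$ of $E$ and satisfies $w=r/\rho+O(1/\Gamma)$.

*The singular values of $F$.* Those of $H_{k+1}-X_*$ are within constant factors of the numbers (4.11) formed from $X_*^{-1}H_{k+1}$. We compare the two factors in (4.11) at iterations $k$ and $k+1$.

For $i\le j$, the hypothesis gives

$$1-e^{-\sigma_i^{k+1}}\ge\max\{\Gamma\epsilon/2,\ (1-e^{-\sigma_i^k})/\Lambda\}.$$

Since $\delta(H_k,H_{k+1})\le C$, Lemma 3.1 shows that the product of all $n$ factors $\max\{1,1/\mu\}$ changes by a bounded ratio. It also shows that the factors with $i>j$ are bounded at both iterations.

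Together with (4.12), these facts show that for large $\Gamma$ both $F$ and $E$ have rank $j$. They also show that the nonzero singular values of $F$ are at least $\Gamma\epsilon/C$, and that their product is at least $1/C$ times the corresponding product for $E$.

The ratio of these products is $J^2$, where $J$ is the factor by which $Q^T$ multiplies $j$-dimensional volume on $\mathcal R$. Thus

$$J\ge1/C.\tag{4.13}$$

Let $\Pi$ be the orthogonal projection onto the range of $F$, which is $Q^T\mathcal R$. Since $Qy=0$, we have $\Pi y=0$.

*The next step.* Suppose that $\rho_{k+1}<\epsilon$. Then $\|y_{k+1}\|$ is bounded above and away from zero, and $r_{k+1}=O(\epsilon)$. By (4.12), $r_{k+1}=-Fy_{k+1}+O(\epsilon/\Gamma)$. So $Fy_{k+1}=O(\epsilon)$, and $\Pi y_{k+1}=O(1/\Gamma)$.

The gradient $g_{k+1}$ is parallel to $H_{k+1}^{-1}s_{k+1}=y_{k+1}+O(\epsilon)$. Hence $\|\Pi g_{k+1}\|\le C\|g_{k+1}\|/\Gamma$.

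By (4.1), $g_{k+1}$ is also parallel to $(\lambda_k-1)y-r$. This vector is $O(\rho)$, because by Lemma 4.1 either $\lambda_k=1$, or $\rho>\rho_0$ and $\lambda_k$ is bounded. Since $\Pi y=0$, we get $\Pi r=O(\rho/\Gamma)$, and so

$$\Pi w=O(1/\Gamma).$$

*The contradiction.* The subspace $\mathcal R_0=\mathcal R\cap y^\perp$ has dimension at least $j-1$. It is fixed pointwise by $Q^T$, so it lies in the range of $F$. Thus, for large $\Gamma$, $w$ is at distance at least $\frac12$ from $\mathcal R_0$. It follows that $\mathcal R=\mathcal R_0\oplus\operatorname{span}\{w\}$ and $J\le2\|Q^Tw\|$.

On the other hand, $Q^Tw$ lies in the range of $F$, so (3.7) gives

$$\|Q^Tw\|^2\le C\,|\langle w,Q^Tw\rangle|+O(1/\Gamma)=C\,|\langle\Pi w,Q^Tw\rangle|+O(1/\Gamma)=O(1/\Gamma).$$

For large $\Gamma$ this contradicts (4.13). ∎

**Lemma 4.5** $\ \sum_k\bar\rho_k\chi_k<\infty$.

**Proof** We may assume that there are infinitely many exceptional indices. We consider only large $k$.

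*A potential.* Let $0<p\le1$; its value is chosen below. If positive numbers satisfy $t'\le\min\{Kt,\,t+B\}$ with $K\ge2$, then

$$\frac{t'^{\,p}-t^p}{p}\le(2B)^p\log K .$$

This follows by integrating $x^{p-1}$, separately for $t\le B$ and $t\ge B$. By (4.9), each quantity $(t_j^k)^p/p$ therefore increases at iteration $k$ by at most $C'(\bar\rho_k^{\,p}+\log h_k)\chi_k$, where $C'$ is independent of $p$.

Let $W_k$ be the sum of the decreases of those quantities $(t_j^k)^p/p$ that decrease at iteration $k$. Define

$$\Psi_k=4(nC'+1)\,t_1^k+\frac1p\sum_{j=1}^n(t_j^k)^p\ \ge0 .$$

By (4.10),

$$\Psi_{k+1}-\Psi_k\le C_2\,\bar\rho_k^{\,p}\chi_k-\log h_k-W_k,\tag{4.14}$$

where $C_2$ is independent of $p$.

*The constants.* Set

$$C_3=(n+1)C_2+1,\qquad\Lambda=(n+2)\,C_0^{n+1}e^{3C_3}.$$

Take $\Gamma$ from Lemma 4.4 and put $\kappa=(\Lambda\Gamma)^{-2n-2}$. None of these depends on $p$. Now fix $p$ so small that $\kappa^p\ge\frac12$.

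*One block.* Let $k'<k''$ be consecutive exceptional indices. At most $n+1$ indices $k\in[k',k'')$ have $\chi_k=1$. Put

$$R=\max_{k'\le k<k''}\bar\rho_k\chi_k,\qquad S=\sum_{k'\le k<k''}(\log h_k+W_k).$$

We claim that

$$\kappa R<\epsilon_{k'}\qquad\text{or}\qquad S\ge C_3R^p.\tag{4.15}$$

Suppose that neither holds, and put $m=\kappa R$. Then $S<C_3$, so $\rho_k\le\Lambda$ for $k'\le k<k''$.

Consider $\max\{t_j^k,m\}$ for $k'\le k\le k''$. By (4.9), its increases multiply it in total by at most $C_0^{n+1}e^{3C_3}$. The total decrease of its logarithm is at most

$$m^{-p}\sum W_k\le C_3\kappa^{-p}\le2C_3 .$$

Since $\epsilon_k\le m$, (4.8) now shows that each $\max\{\sigma_j^k,m\}$ varies by a factor of at most $\Lambda$ over $k'\le k\le k''$.

One of the $n+1$ disjoint open intervals

$$\big(R(\Lambda\Gamma)^{-2i-2},\ R(\Lambda\Gamma)^{-2i}\big),\qquad 0\le i\le n,$$

contains none of $\sigma_1^{k'},\dots,\sigma_n^{k'}$. Let $\epsilon$ be the geometric mean of its endpoints, and let $j$ be the number of these values that lie above the interval. Then

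$$\epsilon_{k'}\le m\le\frac{\epsilon}{\Lambda\Gamma},\qquad\epsilon\le\frac R\Gamma .$$

For $k'\le k\le k''$, the bound on the variation gives $\sigma_i^k\le\epsilon/\Gamma$ when $i>j$. When $i\le j$, it shows that the numbers $\sigma_i^k$ are at least $\Gamma\epsilon$ and vary by a factor of at most $\Lambda$.

Some $k\in[k',k'')$ has $\rho_k\ge R\ge\epsilon$. Applying Lemma 4.4 repeatedly from this index gives $\rho_{k''}\ge\epsilon\ge\epsilon_{k''}$. But $k''$ is exceptional. This proves (4.15).

*Summation.* By (4.14) and (4.15),

$$\Psi_{k''}-\Psi_{k'}\le(C_3-1)R^p-S\le-R^p+C_3(\epsilon_{k'}/\kappa)^p .$$

Since $\Psi_k\ge0$ and $\sum\epsilon_k^p<\infty$, the numbers $R^p$ have a finite sum over all blocks. Each block contributes at most $(n+1)R\le(n+1)R^p$ to $\sum\bar\rho_k\chi_k$. ∎

We can now prove the main result.

**Theorem 4.6** Let $f$ satisfy (A) and (B). Apply Algorithm 2.1, with the OC or OCX update, any $\tau\in(0,1)$ and any s.p.d. matrix $H_0$. Either the algorithm stops at $x^*$, or all of the following hold.

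i) The sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.

ii) $\lambda_k=1$ for all large $k$.

iii) The iterates converge Q-superlinearly to $x^*$, and in fact

$$\sum_k\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2<\infty .$$

iv) $\sum_k\|H_{k+1}-H_k\|^2<\infty$, and the condition number of $H_k^{-1/2}H_{k+1}H_k^{-1/2}$ tends to 1.

**Proof** By (4.10) and Lemma 4.5, $t_1^k$ is bounded and $\sum\log h_k<\infty$. The first fact is i). The second gives $\sum\rho_k^2<\infty$, so ii) follows from Lemma 4.1.

By i), $\gamma_k$ lies between constant multiples of $\|x_k-x^*\|$. Thus (4.2) gives iii). Finally, (3.7) and i) give $\|H_{k+1}-H_k\|\le C\rho_k$, which proves iv). ∎

## 5. Summary and recommendations

Under (A) and (B), Davidon's method with safeguarded projections has the two guarantees usually cited for BFGS: it converges from any start, and it converges Q-superlinearly. Theorem 4.6 also shows that the condition numbers of the successive updates tend to 1. Schnabel (1976) had to assume superlinear convergence and bounded inverse matrices to reach a conclusion of this kind.

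The theorems hold equally for OC and OCX. None of these guarantees is lost by following Schnabel's recommendation to stay in the convex class.

The proof identifies a specific benefit of optimal conditioning, namely that it limits the effect of a projection. Take

$$H=I,\qquad s=(t,0,1)^T,\qquad y=(1/t,\,t,\,1)^T,\qquad V=\operatorname{span}\{e_1,e_2\},$$

so that $\hat b=b/2$. Let $w=e_2-ts/2$. For the BFGS update, $\langle w,\bar H^{-1}w\rangle=1$, while $\langle w,\hat H^{-1}w\rangle\ge t^2/4$. So $\delta(\hat H,\bar H)$ is unbounded as $t\to\infty$, whereas Lemma 3.6 bounds it for OC and OCX. Here $b\ll a,c$, which is the situation in which Davidon and Schnabel found optimal conditioning to matter most.

We recommend a relative curvature test in place of the bare requirement $\hat b>0$. With the same $H$ and $V$, take $s=(t^2,0,1)^T$ and $y=(t^2,t,1)^T$, and let $t\to0$. Then $\hat b>0$ and $\rho\to0$. Yet every s.p.d. projected update has condition number at least $\hat a/\hat b=1+t^{-2}$.

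Both examples concern a single update, and neither is a proof of nonconvergence. The theorems also have limits. They are asymptotic, and they do not show that the method is faster than BFGS. They do not cover the method without the tests in Step 2, or with a line search other than that of Step 1. Finally, quadratic termination may be lost in a run where the tests force a departure from Davidon's subspace. Since every $\tau\in(0,1)$ is allowed, the tolerance can be as small as an implementation requires.
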